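# Global Circumnavigation of a Moving Target via a Linear Controller, and the Optimal Error of Linear Time-invariant Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately linear feedback of the range can make a constant-speed nonholonomic vehicle circumnavigate a moving target *from every initial state*, when the gains are unrestricted. Let $\mu<1$ be the ratio of the maximum speed of the target to the speed of the vehicle. We show that a constant bias plus a first-order washout filter completes the task globally, without any bound on the acceleration of the target. The relative steady-state error is zero for a stationary target and at most $(1+\eta)\mu$ otherwise, for any prescribed $\eta>0$. Conversely, no finite-dimensional linear time-invariant controller, stable or not, guarantees an error below $\mu$ against these targets. Under a positive acceleration bound, the washout controller remains optimal in this class in the high-gain limit if $\mu\le1/2$, and is within a factor of six for every $\mu<1$. As that bound tends to zero, the optimal error tends to an explicit elliptic-integral expression, approximately $3\mu^2/8$ for slow targets. Finally, one suitably placed saturation makes the error arbitrarily small, again from every initial state.

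## I. Introduction

In target circumnavigation, a vehicle must orbit a target at a prescribed distance. The available methods differ mainly in what the vehicle measures and in how the target may move.

If the vehicle knows its own position, it can locate the target from ranges. Shames *et al.* [2] obtain in this way an error proportional to the speed of a slowly drifting target.

If no position is known and the target is stationary, one can use the geometrical law of [3], the nonlinear PD law of [4], the biased range-rate feedback of [5], or the dynamic output feedback of [6].

For a moving target, Matveev *et al.* [7], [8] design sliding mode controllers. They give exact convergence under an acceleration bound, given the range rate and a sufficiently large initial range [8, Proposition 5.2]. Dong, You, Xie and Hu [1] replace the discontinuous law by a PD-like controller with a saturated proportional term. Their error bound also needs bounded acceleration and a large initial range, and their gain conditions force the target to be less than half as fast as the vehicle.

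The authors of [1] regard their design as the simplest possible, on the grounds that a linear controller should not be expected to work globally for this nonlinear plant. This raises two questions. Can a linear controller globally circumnavigate a moving target at all? If so, how much accuracy does linearity cost?

We answer both. The key fact is that a global linear time-invariant (LTI) controller must ignore a constant offset in the range. It therefore fixes the *period* of the orbit, and the radius is left to the motion of the target. Our contributions are as follows.

- (a) A first-order linear range-only controller circumnavigates every target with speed ratio at most $\mu<1$, from every initial state and with no acceleration bound (Proposition 3). It tolerates sufficiently small noise, sampling period, delay and steering lag (Proposition 2).
- (b) Without an acceleration bound, the optimal global relative error of finite-dimensional LTI controllers is exactly $\mu$. With a positive acceleration bound, we characterize it exactly for $\mu\le1/2$, and for every $\mu<1$ when the bound is small or large. In the remaining cases we determine it within a factor of six (Proposition 4).
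- (c) If the scale of the sensor is sufficiently uncertain and the acceleration is unrestricted, no deterministic causal controller beats $\mu$ (Proposition 5). With a calibrated sensor, one saturation gives any positive accuracy globally (Proposition 6). Unbounded time-varying linear gains give zero range error from initial ranges bounded away from zero (Proposition 7).

The form of our controller is not new. With an exact range rate it is the law of [5], and first-order and washout filters appear in [9], [10]. Writing the heading as the measurement plus an integral is also used in [11], [12]. To our knowledge, the global analysis for moving targets and the lower bounds are new.

Section II formulates the problem and Section III presents the controllers. Section IV proves global circumnavigation, and Section V derives the optimal LTI error. Section VI goes beyond LTI feedback, and Section VII concludes.

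## II. Problem Formulation

A target at $p_o\in\mathbb R^2$ has velocity $u=\dot p_o$. A vehicle at $p$ has constant speed $v$, heading $\theta$ and angular speed $\omega$. The desired radius is $r_d$. We measure length in units of $r_d$ and time in units of $r_d/v$, so that $v=r_d=1$. With $h(\theta)=[\cos\theta,\sin\theta]'$ and $q=p-p_o$,

$$\dot q=h(\theta)-u,\qquad \dot\theta=\omega. \tag{1}$$

The vehicle measures $d=\|q\|$, and $e=d-1$ is the relative error. As in [1], the vehicle may pass over the target.

Let $\mathcal T(\mu,a)$ be the set of targets with $\|u\|\le\mu<1$ and $u$ Lipschitz with constant $a$. For $a=\infty$, $u$ is only required to be measurable. In terms of the physical speed and acceleration bounds, $\mu=\bar v_o/v$ and $a=\bar a_or_d/v^2$.

For $d>0$, write $q=d\,h(\psi)$ and $\phi=\theta-\psi$. Let $u_1=u\cdot h(\psi)$ and $u_2=u\cdot h(\psi+\pi/2)$. Then

$$\dot d=\cos\phi-u_1,\qquad d\,\dot\psi=\sin\phi-u_2,\qquad \dot\phi=\omega-\dot\psi. \tag{2}$$

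Angles are taken continuous in time, and differential relations hold almost everywhere.

An *LTI controller* is any finite-dimensional system

$$\dot x=Ax+Be,\qquad \omega=\beta+Cx+De+c\,\dot e, \tag{3}$$

with real coefficients and transfer function $G(s)=C(sI-A)^{-1}B+D+cs$. No stability is assumed, so PID, resonant and unstable controllers are included. In the variables $(q,\theta-cd,x)$ the closed loop has a globally Lipschitz right-hand side, and hence a unique solution.

**Definition 1.** A controller has *global accuracy* $\epsilon$ on $\mathcal T(\mu,a)$ if, for every target in this set and every initial state of the vehicle and the controller,

$$\limsup_{t\to\infty}|e(t)|\le\epsilon,\qquad\text{and}\qquad d(t)>0,\ \ \sin\phi(t)>0\ \text{ for all large }t. \tag{4}$$

The infimum of the global accuracies of all LTI controllers is denoted by $\epsilon^*(\mu,a)$.

The second condition says that the target eventually stays on the left of the vehicle. The controller of [1] also ensures this under its assumptions. Our objective is to find $\epsilon^*$ and controllers that approach it.

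## III. Controller Design

### A. The linear controller

Let $d_f$ be a locally absolutely continuous approximation of $d$. We use

$$\omega=\beta+c\,\dot d_f,\qquad \beta,c>0. \tag{5}$$

The *washout controller* is (5) with

$$\tau\dot d_f=d-d_f,\qquad \tau>0. \tag{6}$$

Its transfer function is $cs/(\tau s+1)$, so it needs no range rate. If $d_f(0)=d(0)$, then $|\omega|\le\beta+2c$ at all times.

Under (5), $\theta-cd_f-\beta t$ is constant. A bounded range thus forces the mean angular speed to equal $\beta$. This selects the radius $1/\beta$ for a stationary target, although no set point appears in the controller.

### B. A controller with one saturation

For comparison, we also study

$$\omega=1+c\,\dot d_f+\operatorname{sat}\big(c(d_f-1)\big), \tag{7}$$

where $\operatorname{sat}$ is the projection onto $[-1,1]$. The controller of [1] reads $\omega=1+c_1\dot e+c_2\operatorname{sat}(e)$. In (7) the proportional gain is inside the saturation. Section VI shows that this placement matters for global accuracy.

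## IV. Global Circumnavigation under the Linear Controller

### A. A monotone function of the relative position

Suppose first that $\omega=c\dot d+b(t)$ for a measurable bias $b$. The main difficulty is the region near the target, where (2) is singular and no gain dominates $\dot\psi$. We treat it in the body coordinates

$$\xi=q\cdot h(\theta)=d\cos\phi,\qquad \zeta=-q\cdot h(\theta+\pi/2)=d\sin\phi .$$

By (1), $\dot\xi=1-u\cdot h(\theta)-\omega\zeta$. Hence

$$\dot\xi+c\,\zeta\dot d\ \ge\ 1-\mu-\zeta b. \tag{8}$$

The left-hand side has an integrating factor on the whole plane.

**Lemma 1.** *For every $c>0$ there are a $C^1$ function $\sigma(\xi,\zeta)$ and a continuous function $\lambda(\xi,\zeta)>0$ on $\mathbb R^2$ such that $\dot\sigma=\lambda\,(\dot\xi+c\zeta\dot d)$ along every absolutely continuous curve. Moreover,*

- *(i) $|\sigma|\le d$;*
- *(ii) if $\zeta\ge2/c$, then $d\le\max\{\sigma,0\}+6/c$;*
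- *(iii) if $\sigma>0$ and $\zeta\le0$, then $\xi>0$ and $\zeta\ge-6/c$.*

*Proof.* See Appendix A. ∎

### B. Circumnavigation with explicit range rates

**Proposition 1.** *Consider a solution of (1) with $\|u\|\le\mu<1$ and $\omega=c\dot d+b(t)$, where $0\le b\le\bar b$. Suppose that for some $0<r_1\le r_2$ and $\gamma>0$,*

$$d\,b\le1-\mu-\gamma\ \text{ if } d\le r_1,\qquad b\ge\frac{1+\mu}{r_2}+\gamma\ \text{ if } d\ge r_2, \tag{9}$$

*and that*

$$c(1-\mu)>2\bar b+16/r_1. \tag{10}$$

*Let $K=\bar b+4/r_1$. Then, whatever the initial state, for all large $t$,*

$$r_1-6/c\le d\le r_2+2\pi/c,\qquad \sin\phi>0,\qquad |b-\dot\psi|\le K.$$

*Moreover,*

$$\limsup_{t\to\infty}|\cos\phi|\le\limsup_{t\to\infty}\|u\|+\frac1c\limsup_{t\to\infty}|b-\dot\psi|. \tag{11}$$

*Proof.* For $d>0$, (2) gives

$$\dot\phi=c\dot d+b-\dot\psi=c(\cos\phi-u_1)+b-\dot\psi. \tag{12}$$

**Step 1: the upper bound.** Take an interval $[t',t]$ on which $d\ge r_2$. By (9), $|\dot\psi|\le b-\gamma\le\bar b$ on it. By (10) and (12), $\dot\phi<0$ whenever $\phi$ is near an odd multiple of $\pi$. Thus $\phi(t)-\phi(t')\le2\pi$, and integrating (12) yields

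$$c\big(d(t)-d(t')\big)\le2\pi-\gamma(t-t').$$

Hence $d$ falls below $r_2$ in finite time and never exceeds $r_2+2\pi/c$ afterwards. In particular, $\lambda$ is bounded away from zero along the solution.

**Step 2: the lower bound.** By (10), $r_1-6/c>r_1/2$. Suppose that $\sigma\le r_1-6/c$.

- If $\zeta\ge2/c$, then $d\le r_1$ by Lemma 1(ii), so $\zeta b\le d\,b\le1-\mu-\gamma$.
- If $\zeta<2/c$, then $\zeta b\le2\bar b/c<1-\mu$, because $b\ge0$.

By (8), $\dot\sigma$ exceeds a positive constant in both cases. Therefore $\sigma\ge r_1-6/c$ for all large $t$, and the same holds for $d$ by Lemma 1(i). Since then $d\ge r_1/2$, we also get $|b-\dot\psi|\le K$.

**Step 3: the orientation.** Since $\sigma>0$, Lemma 1(iii) allows us to take $\phi\in(-\pi/2,\pi)$. It also gives $\cos\phi\ge1-|\sin\phi|\ge1-12/(cr_1)$ when $\phi\le0$. In that case

$$\dot\phi\ge c(1-\mu)-12/r_1-K>0.$$

So $\phi\in(0,\pi)$ for all large $t$.

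Finally, let $\varkappa$ exceed the right-hand side of (11). For large $t$, (12) shows that $\dot\phi$ is uniformly positive where $\cos\phi\ge\varkappa$ and uniformly negative where $\cos\phi\le-\varkappa$. This proves (11). ∎

### C. Circumnavigation without explicit range rates

Proposition 1 needs no regularity of $u$. We can therefore count implementation errors as target motion. If $\omega=c\dot d_f+b$, define

$$\tilde\theta=\theta-c(d_f-d),\qquad \tilde u=u+h(\tilde\theta)-h(\theta),\qquad\tilde\phi=\tilde\theta-\psi .$$

Then

$$\dot q=h(\tilde\theta)-\tilde u,\qquad \dot{\tilde\theta}=c\dot d+b,\qquad\|\tilde u-u\|\le c|d_f-d|. \tag{13}$$

**Proposition 2.** *Consider (1) under (5), with $\|u\|\le\mu$ and $|d_f-d|\le\delta$ for all large $t$. Suppose that $\mu'=\mu+2c\delta<1$ and $c(1-\mu')^2>18\beta$. Then, from every initial state, $\sin\phi>0$ for all large $t$, and*

$$\frac{1-\mu'}{\beta}-\frac6c\le\liminf_{t\to\infty}d\le\limsup_{t\to\infty}d\le\frac{1+\mu'}{\beta}+\frac{2\pi}c .$$

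*Proof.* Apply Proposition 1 to (13) from a late time on, with speed bound $\mu'$ and $b=\beta$. Letting $r_1\uparrow(1-\mu')/\beta$ and $r_2\downarrow(1+\mu')/\beta$ gives the range bounds.

By (10), $\mu'+K/c<1$. So (11) gives $\limsup|\cos\tilde\phi|\le\mu+c\delta+K/c<1-c\delta$. Thus $\tilde\phi\in(0,\pi)$ eventually stays more than $c\delta$ away from $0$ and $\pi$, while $|\phi-\tilde\phi|\le c\delta$. ∎

For example, let the input of (6) be sampled and held with period $T_s$, delayed by $T_d$, and corrupted by noise of size at most $\bar n$. Since $|\dot d|\le1+\mu<2$, one can take $\delta=\bar n+2(T_s+T_d+\tau)$. A first-order steering lag $\tau_a$ acts as one more filter on $d_f$ and adds $2\tau_a$ to $\delta$.

With exact ranges, the additive terms can be removed.

**Proposition 3.** *Consider (1) under the washout controller with*

$$\beta=1,\qquad c\ge56/(1-\mu)^2,\qquad\tau\le c^{-2}.$$

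*For every target in $\mathcal T(\mu,\infty)$ and every initial state, $\sin\phi>0$ for all large $t$, and*

$$\limsup_{t\to\infty}|e|\le\frac{\sqrt c+7}{\sqrt c-2}\,\limsup_{t\to\infty}\|u\|. \tag{14}$$

*Proof.* By (6), $\limsup|d_f-d|\le\tau\limsup|\dot d|<2/c^2$. So Proposition 2 applies with $\mu'=\mu+4/c$, which gives the orientation.

Let $\nu,\tilde\nu,e_\infty,\phi_\infty$ be the upper limits of $\|u\|$, $\|\tilde u\|$, $|e|$ and $|\tilde\phi-\pi/2|$, with $\tilde\phi\in(0,\pi)$. It suffices to prove

$$e_\infty\le(1+7/\sqrt c)\,\tilde\nu,\qquad \nu\ge(1-2/\sqrt c)\,\tilde\nu. \tag{15}$$

By (13), $\tilde\nu\le\nu+2/c$. Applying Proposition 1 with speed bounds decreasing to $\tilde\nu$ gives $e_\infty\le\tilde\nu+7/c$. This proves (15) if $\tilde\nu\ge1/\sqrt c$.

Now let $\tilde\nu<1/\sqrt c$, so that $e_\infty<1/2$. Put $N=\tilde\nu+\phi_\infty^2/2$. By (2) applied to (13), $\limsup|d\dot\psi-1|\le N$. The variable $y=e-(\tilde\phi-\pi/2)/c$ satisfies

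$$c\dot y=\dot\psi-1=\big((d\dot\psi-1)-e\big)/d .$$

Hence $\limsup|y|\le N+\phi_\infty/c$. Together with (11), this gives

$$e_\infty\le N+2\phi_\infty/c,\qquad \sin\phi_\infty\le\tilde\nu+2(e_\infty+N)/c .$$

Since $\phi_\infty\le\pi/2$, we have $\phi_\infty\le2\sin\phi_\infty$ and $N\le\tilde\nu+\phi_\infty$. Therefore $\phi_\infty\le2\tilde\nu+(8\tilde\nu+16\phi_\infty)/c$, and $c\ge56$ yields $\phi_\infty\le3\tilde\nu$.

It follows that $e_\infty\le(1+9\tilde\nu/2+6/c)\tilde\nu$, which gives the first part of (15). Also $\limsup|\dot d|\le\phi_\infty+\tilde\nu\le4\tilde\nu$. So (13) improves to $\tilde\nu\le\nu+4\tilde\nu/c$, which gives the second part. ∎

Thus one linear controller encloses a stationary target exactly, and its relative error for a moving target is at most about the speed ratio.

## V. The Optimal Error of LTI Controllers

### A. The main result

A vehicle that holds the range exactly at $r$, with the target on its left, satisfies the *orbit equation*

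$$r\dot\psi=W,\qquad W=\sqrt{1-u_1^2}-u_2 . \tag{16}$$

Here $W$ is the relative speed, so $1-\mu\le W\le1+\mu$. Let $\Omega(r)$ be the infimum of $\liminf_{t\to\infty}\psi(t)/t$ over all targets in $\mathcal T(\mu,a)$ and all solutions of (16). Define

$$r_-(\beta)=\inf\{r>0:\Omega(r)\le\beta\},\qquad r_+(\beta)=\frac{1+\min\{\mu,a/\beta\}}{\beta},$$

$$\epsilon_w(\mu,a)=\inf_{\beta>0}\max\{1-r_-(\beta),\ r_+(\beta)-1\}. \tag{17}$$

These quantities involve only the scalar equation (16), and no controller. We also set

$$\kappa(\mu)=\frac{\pi(1-\mu^2)}{2\mathsf E(\mu)},\qquad \mathsf E(\mu)=\int_0^{\pi/2}\sqrt{1-\mu^2\sin^2s}\ \mathrm ds .$$

**Proposition 4.** *Let $0<\mu<1$ and $0<a\le\infty$.*

- *(i) Every global accuracy above $\epsilon_w$ is achieved by a washout controller, and*
$$\epsilon^*\le\epsilon_w\le\min\{\mu,\ a+\mu^2\}\le6\epsilon^*.$$
- *(ii) If $a\ge\mu/(1-\mu)$, in particular if $a=\infty$, then $\epsilon^*=\epsilon_w=\mu$. For $\mu\le1/2$ it suffices that $a\ge\mu$.*
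- *(iii) If $\mu\le1/2$ or $a\le(1-\mu)^2$, then $\epsilon^*=\epsilon_w$.*
- *(iv) For slowly maneuvering targets,*
$$\lim_{a\downarrow0}\epsilon^*(\mu,a)=\frac{1-\kappa(\mu)}{1+\kappa(\mu)}=\frac38\mu^2+\mathcal O(\mu^4).$$

For instance, at $\mu=1/2$ the optimal error is half the radius for an agile target, and about $11\%$ of the radius for a nearly straight one. In cases (ii) and (iii), raising the order of the controller above one does not lower the infimum.

The proof uses three lemmas. In lower bounds we may assume that (3) is minimal, since uncontrollable modes can be started at zero and unobservable modes do not affect $\omega$.

### B. Three lemmas

The first lemma rules out proportional and integral action.

**Lemma 2.** *Suppose that $G(0)\ne0$, or that $G$ has a pole at $0$. For any $\mu,a>0$ there are a target in $\mathcal T(\mu,a)$ and an initial state for which $d\to\infty$.*

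*Proof.* Let $\bar e(t)=\mu t/2$, and let $\bar x$ be a polynomial solution of $\dot x=Ax+B\bar e$. We claim that the polynomial $P=\beta+C\bar x+D\bar e$ is not constant.

Otherwise, $\ddot{\bar x}$ solves $\dot x=Ax$ with $Cx\equiv0$, so it vanishes by observability. The constant vector $x_1=\dot{\bar x}$ then satisfies $Ax_1+B\mu/2=0$ and $Cx_1+D\mu/2=0$. By controllability $[A\ B]$ has full row rank, so $A$ is invertible and $G(0)=0$. This is a contradiction. Hence $|P|\to\infty$ and $\dot P/P\to0$.

Let the target move radially with $u=(w-\mu/2)h(\psi)$, and put $z=(x-\bar x,\ e-\bar e,\ w)$. Then

$$\tfrac{\mathrm d}{\mathrm dt}(x-\bar x)=A(x-\bar x)+B(e-\bar e),\qquad \tfrac{\mathrm d}{\mathrm dt}(e-\bar e)=\cos\phi-w .$$

This linear system is controllable from $\dot w$. Choose $\dot w=Lz$ so that $\dot z=Mz+g\cos\phi$, with $M$ Hurwitz and $g$ a constant vector.

Start from $z=0$ at a large time $t_0$. While $\|z\|\le1$, we have $d\ge\mu t/2$ and $\dot\phi=P+\mathcal O(1)$, with constants independent of $t_0$. Thus

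$$\frac{\mathrm d}{\mathrm dt}\frac{\sin\phi}{P}=\cos\phi+\mathcal O(1/|P|).$$

The variable $\hat z=z-g\sin\phi/P$ therefore obeys $\dot{\hat z}=M\hat z+\mathcal O(1/|P|)$. Hence $\|z\|=\mathcal O(1/\inf_{t\ge t_0}|P|)$.

For large $t_0$ this bound is below $1$, so it holds for all $t\ge t_0$, and $d\to\infty$. Enlarging $t_0$ also gives $\|u\|\le\mu$ and $\|\dot u\|\le|Lz|+\mu/d\le a$. After a time shift, the resulting function $u$ is the required target. ∎

The second lemma shows that a vehicle outside a circle cannot go around the target faster than a vehicle on it.

**Lemma 3.** *Consider a target in $\mathcal T(\mu,a)$ and a solution $\psi_*$ of (16), where $ar<(1-\mu)^2$. If a solution of (1) has $d>r$ for all $t\ge t_0$, then $\psi-\psi_*$ is bounded above for $t\ge t_0$.*

*Proof.* In this proof, $u_1$, $u_2$ and $W$ are taken with respect to $\psi_*$. The point $p_*=p_o+rh(\psi_*)$ moves at unit speed with heading $\theta_*=\psi_*+\arccos u_1$. Since

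$$\dot u_1=\dot u\cdot h(\psi_*)+u_2W/r, \tag{18}$$

we obtain, as in [8, Proposition 5.1],

$$\dot\theta_*=\frac{W^2/r-\dot u\cdot h(\psi_*)}{\sqrt{1-u_1^2}}\ge\frac{(1-\mu)^2}{r}-a>0 .$$

Let $n=h(\theta_*-\pi/2)$, and consider the moving ray $\{p_*+\ell n:\ell>0\}$. Since $n\cdot h(\psi_*)>0$, the ray has exactly one point at each range $d>r$. Its bearing $\Psi(t,d)$ is continuous, and $|\Psi-\psi_*|<\pi/2$. The vehicle lies on the ray exactly when $\psi-\Psi(t,d)=2\pi k$ for an integer $k$.

Put $f=h(\theta_*)\cdot(p-p_*)$. On the ray $f=0$, and its derivative with respect to $\psi$ at fixed range is $n\cdot q>0$. So near a meeting with the ray, $f$ has the sign of $\psi-\Psi-2\pi k$. Near such a meeting we also have

$$\dot f=h(\theta_*)\cdot h(\theta)-1-\dot\theta_*\,n\cdot(p-p_*)<0 .$$

Thus $\psi-\Psi$ can cross multiples of $2\pi$ only downwards, which proves the claim. ∎

The third lemma describes the washout controller at high gain.

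**Lemma 4.** *Fix $\beta>0$ and $0\le a<\infty$. Let $c_n\to\infty$, $\tau_n=c_n^{-2}$ and $a_n\to a$. For each $n$, take any solution under the washout controller with a target in $\mathcal T(\mu,a_n)$. Then all limit points of the sequences $\liminf_td_n(t)$ and $\limsup_td_n(t)$ lie in $[r_-(\beta),r_+(\beta)]$, and both sequences are eventually bounded.*

*Proof.* See Appendix B. ∎

### C. Proof of Proposition 4

**Step 1: upper bounds.** For finite $a$, Lemma 4 and Proposition 2 show that washout controllers achieve every accuracy above $\epsilon_w$. For $a=\infty$ we have $\Omega(r)=(1-\mu)/r$ and $\epsilon_w=\mu$, so Proposition 3 gives the same conclusion.

Since $W\ge1-\mu$, we always have $r_-(1)\ge1-\mu$, and hence $\epsilon_w\le\mu$.

Now let $a<\infty$, and let $\langle\cdot\rangle$ denote the mean over an interval of length $T$. Along a solution of (16), (18) gives

$$|\langle u_2W\rangle|\le ar+2r/T. \tag{19}$$

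Moreover,

$$W(1+u_2)\ge W\Big(\sqrt{1-u_1^2}+u_2\Big)=1-\|u\|^2\ge1-\mu^2.$$

So $r\Omega(r)\ge1-\mu^2-ar$, and $r_-(1)\ge(1-\mu^2)/(1+a)\ge1-a-\mu^2$. Since $r_+(1)\le1+a$, we get $\epsilon_w\le a+\mu^2$.

For a constant $u$ of norm $\nu$, we have $1/W=(\sqrt{1-u_1^2}+u_2)/(1-\nu^2)$. One revolution of (16) thus takes the time $4r\mathsf E(\nu)/(1-\nu^2)$, and the mean rate is $\kappa(\nu)/r$. The function $\kappa$ is decreasing, because $\sqrt{1-\nu^2\sin^2s}/(1-\nu^2)$ increases with $\nu$. So for $a=0$ we have $r_-=\kappa(\mu)/\beta$ and $r_+=1/\beta$. Write $\kappa=\kappa(\mu)$. Lemma 4 with $a_n\downarrow0$ and $\beta=(1+\kappa)/2$ gives

$$\limsup_{a\downarrow0}\epsilon^*(\mu,a)\le\frac{1-\kappa}{1+\kappa}. \tag{20}$$

**Step 2: a global LTI controller fixes the period.** Take any LTI controller with global accuracy $\epsilon<1$. By Lemma 2, $A$ is invertible and $D=CA^{-1}B$.

Along each solution, (4) shows that $e$ is bounded and that $\theta=\phi+\psi$ has bounded increments on unit intervals. By (3) and variation of constants, $\int_0^sC\exp(As')x(t)\,\mathrm ds'$ is then bounded, uniformly in $t$ and $s\in[0,1]$. Observability implies that $x$ is bounded, and hence so is $\omega$. Since $\omega=\beta+\frac{\mathrm d}{\mathrm dt}(CA^{-1}x+ce)$, we conclude that

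$$\psi(t)=\beta t+\mathcal O(1). \tag{21}$$

For a stationary target, $\dot\psi=\sin\phi/d>0$ eventually, so $\beta\ge0$. If $\beta=0$, then $\sin\phi$ is integrable and Lipschitz, so it tends to zero. Then $|\dot d|\to1$, which contradicts boundedness. Hence $\beta>0$, and we put $R=1/\beta$.

**Step 3: circling targets.** For any constant $e$, the state $x=-A^{-1}Be$ is at rest and gives $\omega=\beta$. Let the vehicle run counter-clockwise on the circle of radius $R$ about the origin, and let $p_o=\nu p$. This target has speed $|\nu|$ and acceleration $|\nu|/R$, and its range is the constant $(1-\nu)R$. So we have an admissible closed-loop solution whenever $|\nu|\le\min\{\mu,aR\}$. Therefore

$$\epsilon\ge|R-1|+R\min\{\mu,aR\}\ge r_+(\beta)-1. \tag{22}$$

Suppose that $a\ge\mu/(1-\mu)$. If $R<1-\mu$, then (22) gives $\epsilon>\mu$. Otherwise $aR\ge\mu$, and $\epsilon\ge|R-1|+\mu R\ge\mu$.

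For general $a$, let $m=\min\{\mu,a\}$. The bound (22) is at least $m$ if $R\ge1$, and at least $1-R+mR^2$ if $R<1$. The last expression is at least $m(1-R+R^2)$, and it equals $m+(1-R)(1-m-mR)$. Hence

$$\epsilon\ge3m/4,\qquad\text{and}\qquad\epsilon\ge m\ \text{ if } m\le1/2. \tag{23}$$

With Step 1, these bounds prove (ii).

**Step 4: targets that slow down the orbit.** To prove (iii), we may assume by (ii) that either $a\le(1-\mu)^2$ or $a<\mu\le1/2$. Let $r<1-\epsilon$. In the first case $ar<(1-\mu)^2$ is clear. In the second, (23) gives $ar<a(1-a)\le1/4\le(1-\mu)^2$.

Lemma 3 and (21) now give $\Omega(r)\ge\beta$. So $r_-(\beta')\ge1-\epsilon$ for every $\beta'\in(0,\beta)$. Letting $\beta'\uparrow\beta$ in (17) and using (22) yields $\epsilon_w\le\epsilon$. This proves (iii).

**Step 5: straight targets.** For any $\mu$ and $a$, take a constant $u$ of norm $\mu$. Lemma 3 applies to this target for every $r<1-\epsilon$, and gives $\beta\le\kappa/r$. Thus $1-\epsilon\le\kappa R$, while $R\le1+\epsilon$ by (22). Hence $\epsilon\ge(1-\kappa)/(1+\kappa)$, which proves (iv) together with (20).

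Finally, $\mathsf E(\mu)\ge\frac\pi2(1-\mu^2/2)$ gives $\kappa\le1-\mu^2/2$, so $\epsilon\ge\mu^2/4$. By (23),

$$\min\{\mu,a+\mu^2\}\le m+\mu^2\le(4/3+4)\,\epsilon\le6\epsilon .$$

This completes (i). ∎

For $a=\infty$, the bound $\epsilon\ge\mu$ does not need the orientation condition in (4). Indeed, Lemma 2 still gives $G(0)=0$. Take a solution with a stationary target at the origin, and let $\rho=\liminf d\ge1-\epsilon>0$. For $|\ell|<\mu\rho$, the target $p_o=\ell h(\psi)$ is admissible from a late time on and has range $d-\ell$. Shifting $x$ by $A^{-1}B\ell$ leaves $\omega$ unchanged, so this is again a solution. Hence $\epsilon\ge|\rho-1|+\mu\rho\ge\mu$.

## VI. Beyond LTI Feedback

### A. An uncalibrated sensor

Improving on $\mu$ requires knowledge of the scale of the sensor.

**Proposition 5.** *Suppose that the sensor returns $kd$ for an unknown constant $k\in[1/(1+\mu),\,1/(1-\mu)]$. On $\mathcal T(\mu,\infty)$, every global accuracy above $\mu$ is achieved for all such $k$ by one washout controller. No deterministic causal controller with a well-posed closed loop achieves an accuracy below $\mu$ for all such $k$.*

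*Proof.* The factor $k$ only replaces $c$ by $kc$, so the first claim follows from Proposition 3.

For the second, let $p(t)$ be the path produced with $k=1$ and a stationary target at the origin. The targets $p_o=\pm\mu p$ have speed $\mu$ and ranges $(1\mp\mu)\|p\|$. With $k=1/(1\mp\mu)$ they give the same measurement $\|p\|$, and hence the same path. At every time, the larger of the two errors is $|\,\|p\|-1|+\mu\|p\|\ge\mu$. ∎

### B. One saturation

**Proposition 6.** *Consider (1) under (7), with $\|u\|\le\mu$ and $|d_f-d|\le\delta$ for all large $t$. If $c>0$ and $c(1-\mu-2c\delta)\ge24$, then from every initial state, $|e|\le9/c$ and $\sin\phi>0$ for all large $t$.*

*Proof.* Here $b=1+\operatorname{sat}(c(d_f-1))\in[0,2]$ and $\delta<1/c$. So eventually $b=0$ when $d\le r_1=1-2/c$, and $b=2$ when $d\ge r_2=1+2/c$. Since $c\ge24$, we have $4+16/r_1<24$. Proposition 1 thus applies to (13) with speed bound $\mu+2c\delta$, and gives $|e|\le(2+2\pi)/c$. The orientation follows as in Proposition 2. ∎

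By contrast, no positive gains give the controller of [1] a global accuracy below $\mu/7$ on $\mathcal T(\mu,\infty)$. As in Step 3 above, it has a solution of constant range $d<1$ whenever $d\,|1+c_2(d-1)|\in[1-\mu,1+\mu]$.

- If $c_2\ge3+2\sqrt2$, the equation $d(c_2(1-d)-1)=1$ has a root $d\le c_2^{-1/2}<1/2$. This is one of the unstable clockwise equilibria noted in the appendix of [1].
- Otherwise, $(1-\epsilon)(1-c_2\epsilon)=1-\mu$ has a root $\epsilon\in(0,1)$, and $\epsilon\ge\mu/(1+c_2)>\mu/7$.

This does not conflict with [1, Proposition 2], which concerns distant initial states.

### C. Time-varying linear gains

Time variation is known to overcome some limits of LTI control for linear plants [13]. It also helps here, at the price of unbounded gains and an explicit range rate.

**Proposition 7.** *Let $0<d_0\le1$, $\gamma=(1-\mu)/8$ and $c_0\ge48/(d_0^2(1-\mu))$. Under the linear controller*

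$$\omega=c_0(1+t)^2\,\dot e+c_0\gamma(1+t)\,e,$$

*we have $e(t)=\mathcal O(t^{-\gamma})$ for every target in $\mathcal T(\mu,\infty)$ and every initial state with $d(0)\ge d_0$.*

*Proof.* Write $T=1+t$. Since $|\dot e|<2$, there is a first time $t_1$ at which $|e|\le3T$. Either $t_1=0$ or $e(t_1)>0$, so $d(t_1)\ge d_0$.

Consider the maximal interval from $t_1$ on which $d>d_0/2$ and $|e|<4T$. On it, $|\dot\psi|\le4/d_0$, $|\gamma e/T|\le(1-\mu)/2$, and

$$\dot\phi=c_0T^2(\cos\phi-u_1+\gamma e/T)-\dot\psi .$$

Thus $\dot\phi$ is positive near even multiples of $\pi$ and negative near odd ones, so $|\phi-\phi(t_1)|\le2\pi$. Moreover,

$$\tfrac{\mathrm d}{\mathrm dt}(T^\gamma e)=T^{\gamma-2}(\dot\phi+\dot\psi)/c_0 .$$

Integrating the term in $\dot\phi$ by parts gives

$$|T^\gamma e(t)-(1+t_1)^\gamma e(t_1)|\le(2\pi+5/d_0)/c_0\le d_0/4 .$$

Hence $d\ge3d_0/4$ and $|e|\le3T+1/4$ on the interval. It is therefore unbounded, and the last estimate gives the rate. ∎

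## VII. Conclusion

We have shown that a biased washout filter globally circumnavigates any target whose speed ratio is bounded below one, using only the range. A global LTI controller must have zero static gain, so it regulates the period of the orbit and cannot hold the radius. Without an acceleration bound, the optimal relative error is exactly the speed ratio, and one saturation removes this limit. For $\mu>1/2$ and $(1-\mu)^2<a<\mu/(1-\mu)$, we have determined the optimal LTI error only within a factor of six.

## Appendix

### A. Proof of Lemma 1

It suffices to treat $c=1$, since the general function is then $\sigma(c\xi,c\zeta)/c$. Define

$$\alpha=(1+\zeta\xi/d,\ \zeta^2/d),\qquad Z=(-\zeta^2/d,\ 1+\zeta\xi/d),$$

extended by continuity at the origin. Both fields are globally Lipschitz, smooth off the origin, and nowhere zero. They are orthogonal, and $\alpha\cdot(\dot\xi,\dot\zeta)=\dot\xi+\zeta\dot d$. We construct $\sigma$ as a first integral of $Z$. A prime denotes differentiation along $Z$, so $d'=\zeta/d$ and $\xi'\le0$.

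**Step 1: each orbit meets the axis $\zeta=0$ exactly once.** On the axis $\zeta'=1$, so an orbit meets it at most once. Suppose that an orbit stays in $\zeta>0$. Backward in time, $d$ decreases and $\xi$ is monotone and bounded. Hence $\zeta^2$ is integrable. Since $\zeta$ is Lipschitz there, $\zeta\to0$. But then $\zeta'\to1$, which is impossible. The case $\zeta<0$ is the same in forward time.

Let $\sigma$ be the value of $\xi$ at the meeting point. Since $d$ is minimal there, (i) holds. Since $Z$ is an even function, $\sigma$ is odd.

**Step 2: regularity.** Each orbit visits the origin at most once. Difference quotients of the flow $\Phi_t$ solve linear equations whose coefficients are bounded and converge to $DZ$ at all other times. By dominated convergence, the flow is $C^1$.

The map $(s,t)\mapsto\Phi_t(s,0)$ is a bijection of $\mathbb R^2$ by Step 1. Its Jacobian is nonzero at $t=0$, and hence everywhere by Liouville's formula. Thus $\sigma$ is $C^1$, and its gradient is nonzero and orthogonal to $Z$. So $\nabla\sigma=\lambda\alpha$ with $\lambda$ continuous and nowhere zero. Since $\lambda=1$ on the axis, $\lambda>0$.

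**Step 3: the estimates.** Let $Q$ be a point with $\zeta\ge2$. Along its orbit from the axis to $Q$, we have $\phi\in(0,\pi)$, $d$ increases, $\xi$ decreases, and

$$\frac{\mathrm d\phi}{\mathrm d d}=1+\frac{\cos\phi}{\zeta}.$$

While $\xi\ge0$ this slope is at least $1$, so $d\le\sigma+\pi/2$. This proves (ii) if $\xi(Q)\ge0$.

Otherwise, let $Q_0$ be the first point of the maximal arc that ends at $Q$ and satisfies $\xi\le0$, $\zeta\ge2$. On this arc the slope is at least $1/2$, so $d(Q)\le d(Q_0)+\pi$. There are two cases at $Q_0$.

- If $\xi=0$, then $d(Q_0)\le\sigma+\pi/2$.
- If $\xi<0$, then $\zeta=2$ and $\zeta'=1+2\cos\phi\ge0$. So $\sin\phi\ge\sqrt3/2$ and $d(Q_0)\le4/\sqrt3$.

Both cases give (ii).

Finally, let $\sigma>0$ and $\zeta\le0$. The point does not come after the meeting with the axis, so $\xi\ge\sigma>0$. If $\zeta\le-2$, then (ii) applied to the opposite point gives $d\le6$. Thus $\zeta\ge-6$ in all cases, which proves (iii). ∎

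### B. Proof of Lemma 4

All constants below are independent of $n$, and we drop this index where possible. For large $n$ and large $t$, Propositions 1 and 2 give the following facts. The range is bounded above and away from zero. The angle $\tilde\phi\in(0,\pi)$ is bounded away from $0$ and $\pi$. Finally, $\|\tilde u-u\|\le2/c$.

**Step 1: the orbit equation.** Let $z=\cos\tilde\phi-u_1$. Since $\dot u_1$ is bounded, (12) gives $\dot z=-cz\sin\tilde\phi+\mathcal O(1)$. So $z=\mathcal O(1/c)$ for large $t$, and

$$d\,\dot\psi=W+\mathcal O(1/c). \tag{24}$$

The function $y=cd-\tilde\phi$ is bounded in time and satisfies $\dot y=\dot\psi-\beta$. In particular, $d$ changes by $\mathcal O((1+T)/c)$ over a late interval of length $T$.

**Step 2: the lower limit.** Suppose that $\liminf_td_n\to r$ along a subsequence. Choose $t_n$ so late that the preceding estimates hold for $t\ge t_n-n$, and so that

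$$y(t_n)\le\liminf y+\tfrac12,\qquad y(t)\ge\liminf y-\tfrac12\quad\text{for } t\ge t_n-n .$$

Shift $t_n$ to $0$. Then $d_n\to r$ locally uniformly on $(-\infty,0]$. By (24) and the Arzelà–Ascoli theorem, a subsequence converges, modulo $2\pi$ in $\psi$, to a solution of (16) on $(-\infty,0]$. Its target has speed at most $\mu$ and acceleration at most $a$, and

$$\psi(0)-\psi(-T)\le\beta T+1\qquad\text{for all }T\ge0 .$$

Fix $\beta'>\beta$. Then $\psi(t)-\beta't\to+\infty$ as $t\to-\infty$. So the maximizers $s_k$ of this function on $[-k,0]$ tend to $-\infty$, and

$$\psi(s_k+t)-\psi(s_k)\le\beta't\qquad\text{for }0\le t\le|s_k|.$$

Shifting $s_k$ to $0$ and passing to a limit again gives a solution of (16) on $[0,\infty)$ with $\psi(t)-\psi(0)\le\beta't$. Thus $\Omega(r)\le\beta'$. Since $\beta'>\beta$ is arbitrary, $r\ge r_-(\beta)$.

**Step 3: the upper limit.** Suppose that $\limsup_td_n\to r$. Choosing $t_n$ near the upper limit of $y$ gives, in the same way, a solution of (16) whose means over $[-T,0]$ satisfy $\langle W\rangle\ge\beta r-r/T$. Since $W\le1+\mu$, we get $\beta r\le1+\mu$.

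Moreover, $0<W\le1-u_2$ implies $W^2-W\le-u_2W$. By Jensen's inequality and (19),

$$\langle W\rangle^2-\langle W\rangle\le ar+2r/T .$$

If $\beta r>1$, letting $T\to\infty$ yields $(\beta r)^2-\beta r\le ar$, that is, $\beta r\le1+a/\beta$. Hence $r\le r_+(\beta)$. ∎
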